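# A phase transition for the generalized Dantzig estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the solutions of the generalized Dantzig problem in linear regression with Gaussian design and a Lipschitz loss such as Huber's. The problem is not convex, and its solutions can gain by adding error, because large residuals loosen the constraint. With $s$ nonzero coefficients and tuning parameter $r$, the error is bounded uniformly in the signal if $r^2s<1/\pi$. If $1/\pi<r^2s<2/\pi$ and the signal is strong, every solution erases or reverses true coefficients and selects false variables of comparable size, while the error of the Lasso stays bounded. For smooth losses we find the sharp condition under which the solution is unique, equals the Lasso and has the correct signs.

## 1 Introduction

We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
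$$Y=X^T\theta^*+W,$$
where $X\sim N(0,I_M)$ and the noise $W$ is independent of $X$. Put $a_j=|\theta^*_j|$, and order the coordinates so that $a_1\ge\dots\ge a_M$. The support of $\theta^*$ is $S=\{1,\dots,s\}$. Let $z_j=\mathrm{sign}(\theta_j^*)$ for $j\le s$ and $z_j=1$ for $j>s$.

The $l_q$ norm is written $|\cdot|_q$, and $\|y\|_q=n^{-1/q}|y|_q$ for $y\in\mathbb R^n$. The vector $\theta_J$ equals $\theta$ on $J$ and vanishes elsewhere, and $\mathbb R^J$ is the space of such vectors. The design matrix is $\mathbf X$ and the noise vector is $\mathbf W$.

Let $\phi$ be an even convex function whose derivative $\psi$ is Lipschitz and satisfies $\sup|\psi|=1$. The Huber loss corresponds to $\psi(t)=\max(-1,\min(1,t/\tau))$. Set $\hat R_n(\theta)=\frac1n\sum_i\phi(X_i^T\theta-Y_i)$. The generalized Dantzig problem is
$$\min_{\theta\in\mathbb R^M}|\theta|_1\quad\text{subject to}\quad|\nabla\hat R_n(\theta)|_\infty\le r.\tag{1}$$
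Its set of solutions $\hat\Theta$ is not empty, since the Lasso estimators, which minimize $\hat R_n(\theta)+r|\theta|_1$, are feasible.

The quantities $M,s,r,\theta^*$ depend on $n$, whereas $\psi$ and the law of $W$ are fixed. "With high probability" (w.h.p.) means with probability tending to one. The terms $o(1)$ and $O(1)$ are uniform over the vectors considered, and $c,C$ are positive constants independent of $n$.

Problem (1) is due to Lounici [9]. For bounded dictionaries he proved oracle inequalities. For the Huber loss he also obtained a sup-norm rate and, after thresholding, sign concentration, provided $s=O((n/\log M)^{1/4})$. His tuning parameter does not involve the noise level. In return, a bound $K$ on the regression function must be known, and the corner of the Huber loss is placed beyond $2K$. The estimation error alone then never reaches the region where $\psi$ is flat. We ask what (1) selects when the loss is fixed, no such bound is given, and $s$ is as large as the method allows.

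The Huber case is described in [9] as a linear program, but its feasible set need not be convex. Take $n=M=2$, $X_1=(1,1)$, $X_2=(1,-1)$, $Y_1=Y_2=0$, $\tau=1$ and $r=1/2$. Then $(1,1)$ and $(1,-1)$ are feasible and their midpoint is not.

This has a statistical consequence. False variables enlarge the residuals. Since $\psi$ is bounded, larger residuals make the gradient less sensitive to each true coefficient, so the true coefficients can be shrunk further. The saving in $l_1$ norm may exceed the cost of the false variables. We find when this happens and what the solutions then look like.

For the quadratic loss, (1) is the selector of Candès and Tao [4]. Bickel et al. [3] showed that it obeys the same bounds as the Lasso. Meinshausen et al. [10], James et al. [8] and Asif and Romberg [1] gave conditions for the two to coincide, using the linearity of the constraints. For nonlinear gradients, the results we know are upper bounds with $r^2s$ small, as in [9], Belloni et al. [2] and Nishiyama [12]. Wang [17] and Sun et al. [14] obtained rates for the Lasso with robust losses. Exact asymptotics such as those of El Karoui et al. [7] and Thrampoulidis et al. [15] concern convex programs. We know of no earlier description of the global solutions of (1) for a Lipschitz loss. Our design is more special than that of [9], and our sparsity range is much larger.

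Section 2 describes all solutions of (1). Section 3 shows that they break down at $r^2s=1/\pi$. Section 4 gives a sup-norm rate and local optimality for smooth losses. Section 5 derives the threshold for sign concentration. The Appendix states the standard results that we use.

## 2 Asymptotic form of the Dantzig estimators

Let $Z\sim N(0,1)$ be independent of $W$. For $\sigma>0$ define
$$p(\sigma)=\mathbb E\,\psi'(\sigma Z-W),\qquad m(\sigma)=\mathbb E[Z\psi(\sigma Z-W)].$$
Gaussian integration by parts gives $m(\sigma)=\sigma p(\sigma)$. It also shows that $G(\Delta)=\nabla\hat R_n(\theta^*+\Delta)$ has mean
$$g(\Delta)=p(|\Delta|_2)\,\Delta.$$

**Assumption 1.** The function $p$ has a positive limit $p(0)$ at $0$.

For the Huber loss this holds as soon as $\mathbb P(|W|<\tau)>0$. No moment or symmetry condition is needed.

Since $0\le\psi'\le C$, we have $m'(\sigma)=\mathbb E[Z^2\psi'(\sigma Z-W)]\ge\varepsilon^2(p(\sigma)-C\varepsilon)$ for all $\varepsilon>0$. Thus $p$ and $m'$ are bounded, and bounded away from zero on bounded intervals. The function $m$ increases from $0$ to $\mathbb E|Z|=\sqrt{2/\pi}$. The Jacobian of $g$ has eigenvalues $p$ and $m'$, so on every ball
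$$(g(\Delta)-g(\Delta'))^T(\Delta-\Delta')\ge c|\Delta-\Delta'|_2^2.\tag{2}$$

**Assumption 2.** We have $s\to\infty$, $M/s\to\infty$, $s\log(M/s)=o(n)$ and $r^2s\to\rho\in(0,\infty)$. Either $\rho<1/\pi$ or $|\theta^*|_2=O(1)$.

These growth conditions allow the usual choice $r=\sqrt{2\log M/n}$ when $s$ is of order $n/\log M$ and $\log(M/s)=o(\log M)$. An example is $M$ proportional to $n$.

Put $b(\sigma)=r/p(\sigma)$. The population version of the feasible set is
$$\mathcal P=\{\theta^*+\Delta:\ |g(\Delta)|_\infty\le r\}=\{\theta^*+\Delta:\ |\Delta|_\infty\le b(|\Delta|_2)\}.$$
For $0\le k\le M$ define the decreasing function
$$f_k(\sigma)=\frac1{\sigma^2}\Big(k\,b(\sigma)^2+\sum_{j>k}a_j^2\Big)=\frac{kr^2}{m(\sigma)^2}+\frac1{\sigma^2}\sum_{j>k}a_j^2.$$
If $kr^2<2/\pi$, the equation $f_k(\sigma)=1$ has a unique root $\sigma_k$. Set $b_k=b(\sigma_k)$ and
$$\theta^{(k)}_j=\begin{cases}\theta_j^*-b_kz_j&\text{if }j\le k,\\0&\text{if }j>k.\end{cases}$$
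Then $|\theta^{(k)}-\theta^*|_2=\sigma_k$. We call $k$ *admissible* if $kr^2<2/\pi$ and $a_{k+1}\le b_k$, so that $\theta^{(k)}\in\mathcal P$.

The function $\min_kf_k(\sigma)=\sum_j\min(a_j/\sigma,\,r/m(\sigma))^2$ equals $1$ at exactly one point $\sigma$. Let $k_0$ be the number of $a_j$ exceeding $b(\sigma)$ at this point. Then $\sigma=\sigma_{k_0}$, the integer $k_0$ is admissible, and $\theta^{(k_0)}$ is the soft thresholding of $\theta^*$ at level $b_{k_0}$. For larger $k$, coefficients can be pushed through zero, and for $k>s$ null coefficients become nonzero. Define
$$V=\min\{|\theta^{(k)}|_1:\ k\text{ admissible}\}\le|\theta^{(k_0)}|_1\le|\theta^*|_1.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. W.h.p., every Lasso estimator is within $o(1)$ of $\theta^{(k_0)}$ in $l_2$ norm, and for every $\hat\theta\in\hat\Theta$ there is an admissible $k$ with $\sigma_k=O(1)$ such that*
$$r|\hat\theta|_1=rV+o(1),\qquad r|\theta^{(k)}|_1=rV+o(1),\qquad|\hat\theta-\theta^*|_2=\sigma_k+o(1),\tag{3}$$
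$$\sum_{j=1}^M\mathrm{dist}\big(\hat\theta_j,\{0,\ \theta_j^*-b_k,\ \theta_j^*+b_k\}\big)^2=o(1),\tag{4}$$
*and, for every fixed $\varepsilon>0$,*
$$\sum_{j:\ |a_j-a_{k+1}|\ge\varepsilon r}(\hat\theta_j-\theta_j^{(k)})^2=o(1).\tag{5}$$

Thus (1) reduces to a minimization over one integer. The coordinates omitted in (5) are near-ties in the ordering of the $a_j$.

*Proof.* We use Lemmas 1–3 below. Write $N(h)=|h|_2+r|h|_1$. For $\theta=\theta^*+\Delta$, let $\sigma=|\Delta|_2$ and $\gamma=g(\Delta)$, and let $\bar\gamma$ be the projection of $\gamma$ on $[-r,r]^M$.

*An a priori bound.* Suppose that $|\theta|_1\le|\theta^*|_1+o(1/r)$ and $N(\gamma-\bar\gamma)=o(1)$. Then $|\Delta_{S^c}|_1\le|\Delta_S|_1+o(1/r)$, and the same holds for $\gamma=p(\sigma)\Delta$. Hence
$$m(\sigma)^2=|\gamma|_2^2\le r|\gamma|_1+o(1)\le2r|\gamma_S|_1+o(1)\le2\rho+o(1).\tag{6}$$
Moreover $r|\gamma|_1\le r|\Delta|_1/\sigma\le(2r\sqrt s\,|\theta^*|_2+o(1))/\sigma$. In both cases of Assumption 2 it follows that $\sigma=O(1)$. This applies to $\theta^{(k_0)}$ and to a vector $\theta^{(k^*)}$ attaining $V$.

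*Upper bound.* Apply Lemma 2 with $\Delta^0=\theta^{(k_0)}-\theta^*$, $T=S$ and $\mathrm{pen}(\Delta_S)=r|\theta^*+\Delta_S|_1$. This gives the assertion on the Lasso.

Apply it again with $\Delta^0=\theta^{(k^*)}-\theta^*$, $T=\{1,\dots,s\vee k^*\}$ and $\mathrm{pen}(\Delta_T)=-g(\Delta^0)^T\Delta_T$. At a minimizer, $G_j=g_j(\Delta^0)\in[-r,r]$ on $T$ and $|G_j|\le r$ outside $T$. So the minimizer gives a feasible point of (1), and every $\hat\theta\in\hat\Theta$ satisfies
$$|\hat\theta|_1\le V+o(1/r).\tag{7}$$

*Passage to $\mathcal P$.* Take $\theta=\hat\theta$. By (7), $|\Delta|_1\le3\sqrt s\,(\sigma\vee1)$. Since $|\gamma|_2\le1$, the set $\{j:|\gamma_j|>r\}$ has at most $r^{-2}=O(s)$ elements. On this set, feasibility gives $|\gamma_j-\bar\gamma_j|\le|\gamma_j-G_j(\Delta)|$. Lemma 1 therefore yields $N(\gamma-\bar\gamma)=o(1)$.

By the a priori bound, $\sigma$ and $N(\gamma)$ are $O(1)$. Put $\bar\sigma=m^{-1}(|\bar\gamma|_2)=\sigma+o(1)$ and $\bar\theta=\theta^*+\bar\gamma/p(\bar\sigma)$. Then $g(\bar\theta-\theta^*)=\bar\gamma$, so $\bar\theta\in\mathcal P$, and $N(\hat\theta-\bar\theta)=o(1)$. By (7) and Lemma 3, the vector $\bar\theta$ satisfies (3)–(5). Hence so does $\hat\theta$. ∎

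We now prove the three lemmas. Let $t_n\to\infty$ (for Theorem 1, take $t_n=s$), and set
$$\mathcal K_K=\{h:\ |h|_2\le K,\ |h|_1\le K\sqrt s\},\qquad\delta=\sqrt{\frac{s\log(eM/s)+t_n}{n}}.$$

**Lemma 1.** *Suppose that $\delta\to0$, and fix $K\ge1$. W.h.p.,*
$$|u^T(G(\Delta)-g(\Delta))|\le C\delta\quad\text{for all }u,\Delta\in\mathcal K_K.$$
*Moreover, w.h.p. the left side is $o(1)$ for all $u\in\mathcal K_K$ and all $\Delta$ with $|\Delta|_1\le K\sqrt s\,(|\Delta|_2\vee1)$.*

*Proof.* The first claim is Theorem 4 for the functions $X^Tu$ and $\psi(X^T\Delta-W)$.

For the second, fix a large $L$. By the first claim it is enough to treat $\Delta=\sigma v$ with $\sigma\ge L$ and a unit vector $v\in\mathcal K_K$. Put $x_i=X_i^Tv$ and $q_i=|\mathrm{sign}(x_i)-\psi(Lx_i-W_i)|\le2$. Since $\psi$ is monotone,
$$|\psi(\sigma x_i-W_i)-\psi(Lx_i-W_i)|\le q_i.$$
For $\eta>0$ we have
$$q_i\le2(1-|x_i|/\eta)_++\big(|x_i|-x_i\psi(Lx_i-W_i)\big)/\eta.$$
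By Theorem 4, uniformly in $v$,
$$\frac1n\sum_iq_i\le\eta+\big(\sqrt{2/\pi}-m(L)\big)/\eta+o(1).$$
This is arbitrarily small for suitable $\eta$ and $L$. Theorem 4 also gives $\|\mathbf Xu\|_2\le C$, so $|u^T(G(\sigma v)-G(Lv))|$ is arbitrarily small by the Cauchy–Schwarz inequality. Finally, $|g(\sigma v)-g(Lv)|_2\le\sqrt{2/\pi}-m(L)$, and the first claim applies at $Lv$. ∎

**Lemma 2.** *Let Assumption 1 hold and $\delta\to0$. Let $\Delta^0\in\mathbb R^T$ be deterministic, with $|T|=O(s)$ and $|\Delta^0|_2=O(1)$. Let $\mathrm{pen}$ be a convex function on $\mathbb R^T$ having $-g(\Delta^0)$ as a subgradient at $\Delta^0$. Suppose that $r\sqrt s\ge c$ or $T^c=\emptyset$. Then w.h.p.*
$$\hat R_n(\theta^*+\Delta)+\mathrm{pen}(\Delta_T)+r|\Delta_{T^c}|_1$$
*attains its minimum, and every minimizer $\Delta^0+h$ satisfies $|h|_2+|h|_1/\sqrt s\le C\delta$.*

*Proof.* Suppose that $|h|_2+|h_{T^c}|_1/\sqrt s=\eta\le1$, and let $\xi$ be a subgradient of the criterion at $\Delta^0+h$. Monotonicity of the subdifferential of $\mathrm{pen}$, Lemma 1 and (2) give
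$$\begin{aligned}\xi^Th&\ge(G(\Delta^0+h)-g(\Delta^0))^Th+r|h_{T^c}|_1\\&\ge c|h|_2^2+r|h_{T^c}|_1-C\delta\eta\ \ge\ c'\eta^2-C\delta\eta.\end{aligned}$$
This is positive when $\eta$ is a large multiple of $\delta$. By convexity, the minimum is attained inside this sphere and nowhere else. ∎

**Lemma 3.** *Let Assumptions 1 and 2 hold. Suppose that $\theta\in\mathcal P$, $\sigma=|\theta-\theta^*|_2=O(1)$ and $|\theta|_1\le V+o(1/r)$. Then $\theta$ satisfies (3)–(5) for some admissible $k$ with $\sigma_k=O(1)$.*

*Proof.* We may assume $\theta_j^*=a_j$. Suppose first that $\sigma\le\sigma_{k_0}$. The vector $\theta^{(k_0)}$ minimizes the strongly convex function $\frac12|\cdot-\theta^*|_2^2+b_{k_0}|\cdot|_1$, so
$$\tfrac12|\theta-\theta^{(k_0)}|_2^2\le b_{k_0}\big(|\theta|_1-|\theta^{(k_0)}|_1\big).$$
Since $b_{k_0}=O(r)$ and $|\theta^{(k_0)}|_1\ge V$, the result follows with $k=k_0$.

Suppose now that $\sigma>\sigma_{k_0}$. Put $b=b(\sigma)$, which is of order $r$. Let $k$ be the largest integer with $f_k(\sigma)\le1$, and let $t=a_{k+1}$. Then $kr^2<2/\pi$, $k<M$ and $\sigma_k\le\sigma$. Since
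$$f_{k+1}(\sigma)-f_k(\sigma)=(b^2-t^2)/\sigma^2$$
and $f_{k+1}(\sigma)>1$, we have $t<b$ and $f_k(\sigma)\ge1-b^2/\sigma^2$.

If $t>b_k$, the same identity at $\sigma_k$ would give $f_{k+1}(\sigma)\le f_{k+1}(\sigma_k)<1$. Hence $k$ is admissible. Next,
$$1-b^2/\sigma^2\le f_k(\sigma)\le\max\big(m(\sigma_k)/m(\sigma),\ \sigma_k/\sigma\big)^2.$$
As $b\to0$ and $\sigma=O(1)$, this forces $\sigma-\sigma_k=o(1)$ and thus $b-b_k=o(r)$. So the vector $\theta'$ with coordinates $(a_j-b)\mathbf 1_{j\le k}$ satisfies $N(\theta'-\theta^{(k)})=o(1)$.

Put $\lambda=1/(b+t)$. On the interval $[a_j-b,a_j+b]$, which contains $\theta_j$, define
$$\ell_j(y)=|y|-\lambda(y-a_j)^2.$$
Call the two endpoints *knots*, together with $0$ if $a_j<b$. The function $\ell_j$ is concave between consecutive knots. We have
$$\ell_j(a_j+b)-\ell_j(a_j-b)=2\min(a_j,b)$$
and, if $a_j<b$,
$$\ell_j(a_j\pm b)-\ell_j(0)=\lambda(b\pm a_j)(t\pm a_j).$$
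Thus $\theta'_j$ minimizes $\ell_j$, and $D_j=\ell_j(\theta_j)-\ell_j(\theta_j')\ge0$. Since $|\theta'-\theta^*|_2^2=\sigma^2f_k(\sigma)\le\sigma^2$,
$$0\le\sum_jD_j\le|\theta|_1-|\theta'|_1\le V-|\theta^{(k)}|_1+o(1/r)\le o(1/r).$$
This proves (3).

Let $y_j$ be the knot nearest to $\theta_j$. As $\ell_j''=-2\lambda$ between knots,
$$D_j\ge\lambda(\theta_j-y_j)^2+\tfrac12\big(\ell_j(y_j)-\ell_j(\theta_j')\big).$$
Hence $\sum_j(\theta_j-y_j)^2=o(1)$. Only $O(s)$ of the $y_j$ are nonzero, because $\sigma=O(1)$. We may therefore replace $b$ by $b_k$, which gives (4).

If $|a_j-t|\ge\varepsilon r$ with $\varepsilon\le1$, the values at the knots show that $\ell_j(y_j)-\ell_j(\theta'_j)\ge c\varepsilon|y_j-\theta_j'|$. Since $|y_j-\theta'_j|\le2b$, we obtain $(\theta_j-\theta_j')^2\le CrD_j/\varepsilon$, and (5) follows. ∎

## 3 Strong signals and the breakdown threshold

For $0\le x<2/\pi$ define
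$$B(x)=1/p\big(m^{-1}(\sqrt x)\big).$$
This function is continuous, is bounded away from zero, and tends to infinity at $2/\pi$. For $k\ge s$ and $x=kr^2<2/\pi$ we have $m(\sigma_k)^2=x$, $b_k=rB(x)$ and
$$r|\theta^{(k)}|_1=r\sum_{j\le s}|a_j-rB(x)|+(x-r^2s)B(x).\tag{8}$$

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\rho<2/\pi$ and $a_s>b_s$. Then $k_0=s$, and the admissible integers are those in $[s,2/(\pi r^2))$. W.h.p., every $\hat\theta\in\hat\Theta$ is within $o(1)$ in $l_2$ norm of a vector equal to $\theta_j^*-b_kz_j$ on $S$, to $\pm b_k$ on $k-s$ other coordinates, and to zero elsewhere. Here $k$ is as in Theorem 1.*

*Proof.* Since $a_s>b_s$, we have $k_0=s$, and for $k<s$ we have $f_k(\sigma_s)>1$, that is, $\sigma_k>\sigma_s$. If such a $k$ were admissible, then $1=f_k(\sigma_k)\le f_s(\sigma_k)<1$, which is absurd.

For $k\ge s$ we have $a_{k+1}=0$, so (5) applies on $S$. By (3), $|\hat\theta_{S^c}|_2^2=(k-s)b_k^2+o(1)$. By (4), $\hat\theta_{S^c}$ is within $o(1)$ of a vector with entries in $\{0,\pm b_k\}$. That vector has $k-s+o(s)$ nonzero entries, and changing $o(s)$ entries moves it by $o(1)$. ∎

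**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\rho<1/\pi$, then, however large the coefficients of $\theta^*$ are, w.h.p.*
$$\sup_{\hat\theta\in\hat\Theta}|\hat\theta-\theta^*|_2\le m^{-1}(\sqrt{2\rho})+o(1).$$

*(ii) Let $1/\pi<\rho<2/\pi$ and $a_j=ArF(j/s)$ for $j\le s$, where $F$ is continuous, positive and nonincreasing on $[0,1]$. Put $q=F(1/(\pi\rho))$. For every $\varepsilon>0$ and every sufficiently large constant $A$, w.h.p. every $\hat\theta\in\hat\Theta$ has the form given in Corollary 1 with*
$$|kr^2-2/\pi|\le\varepsilon,\qquad|b_k/(Ar)-q|\le\varepsilon.$$

The constants $1/\pi$ and $2/\pi$ depend neither on the loss nor on the noise. In case (ii) the error of $\hat\theta$ is about $Aq\sqrt{2/\pi}$. The error of the Lasso with the same $r$ tends to $m^{-1}(\sqrt\rho)$, which does not depend on $A$.

If $F$ is strictly decreasing, about $1/(\pi r^2)$ true coefficients keep their sign and almost all the others are reversed. In addition, about $2/(\pi r^2)-s$ false variables of comparable size appear.

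If $F\equiv1$, the true coefficients are essentially erased, and false variables of the same magnitude replace them. The estimator is then further from $\theta^*$ than the zero vector is. Its $l_2$ norm is smaller than that of $\theta^*$, so a prior bound on $|\theta^*|_2$ would not help.

*Proof.* Part (i) is (6). In (ii), Corollary 1 applies for large $A$. Write $\beta=B(x)/A$ and
$$J_A(x)=\rho\int_0^1|F-\beta|+(x-\rho)\beta,\qquad J(\beta)=\rho\int_0^1|F-\beta|+(2/\pi-\rho)\beta.$$
By (8), $r|\theta^{(k)}|_1=AJ_A(kr^2)+o(1)$ when $kr^2$ stays away from $2/\pi$. This is the case in Theorem 1, since $\sigma_k=O(1)$. The grid of values $kr^2$ becomes dense, so by (3) every limit point of $kr^2$ minimizes $J_A$ on $[\rho,2/\pi)$.

The function $J$ is convex, with right derivative $2/\pi-2\rho\,\mathrm{Leb}\{F>\beta\}$. This is negative for $\beta<q$ and positive for $\beta>q$, so $q$ is its unique minimizer. For large $A$, some $x\in[\rho,2/\pi)$ has $\beta=q$. Hence $\min J_A\le J(q)$. As $J_A(x)\ge\rho(\beta-F(0))$, the values of $\beta$ at the minimizers are bounded uniformly in $A$.

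For bounded $\beta$, the difference $J(\beta)-J_A(x)=(2/\pi-x)\beta$ tends to zero uniformly as $A\to\infty$. Indeed, it is at most $\eta\beta$ if $x\ge2/\pi-\eta$, and at most $C_\eta/A$ otherwise. So $\beta\to q$ at the minimizers. Then $B(x)\to\infty$, and $x\to2/\pi$. ∎

With the usual tuning, the failure needs no upper bound on the dimension.

**Corollary 2.** *In Theorem 2(ii), replace the condition $s\log(M/s)=o(n)$ by $r\ge\sqrt{2\log M/n}$. There is $c>0$ such that, for every large $A$, w.h.p. $|\hat\theta-\theta^*|_2\ge cA$ for all $\hat\theta\in\hat\Theta$.*

*Proof.* Here $s=o(n)$, so we can choose $M'\le M$ with $M'/s\to\infty$ and $s\log(M'/s)=o(n)$. Let $\theta'$ solve (1) for the first $M'$ variables alone. Given these variables and the noise, the other coordinates of $\nabla\hat R_n(\theta')$ are centred Gaussian with variance at most $1/n$. Thus w.h.p. $\theta'$ is feasible for the full problem. Since $r|\theta^*|_1=AJ(0)+o(1)$,
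$$r\sqrt s\,|\hat\theta-\theta^*|_2\ge r|\theta^*|_1-r|\hat\theta|_1\ge r|\theta^*|_1-r|\theta'|_1\ge A(J(0)-J(q))-o(1).\qquad∎$$

## 4 Sup-norm rate and local optimality for smooth losses

An $l_2$ approximation does not exclude a few false variables. For an exact statement we need a smoother loss.

**Assumption 3.** The function $\psi$ is twice differentiable, and $\psi''$ is bounded and Lipschitz.

This covers the pseudo-Huber loss $\sqrt{1+t^2}$ and the loss $\log\cosh t$. It does not cover the Huber loss itself.

**Assumption 4.** We have $M/s\to\infty$, $s\log M=o(n)$, $\sqrt{2\log M/n}\le r\to0$ and $r^2s\to\rho\in[0,2/\pi)$.

This implies $s\log n=o(n)$, since $\log n\le2\log M$ when $s>\sqrt n$.

In this section $\sigma=m^{-1}(r\sqrt s)$, and $p,p',m'$ are evaluated at $\sigma$. Put $\zeta=z_S/\sqrt s$ and $\Delta^0=-\sigma\zeta=-b_sz_S$. Let $\hat\Psi(\Delta)$ be the Hessian of $\hat R_n$ at $\theta^*+\Delta$. Its mean at $\Delta^0$ is
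$$\Psi=pI+(m'-p)\zeta\zeta^T.$$
As in Wainwright's construction [16], let $\tilde\Delta$ minimize $\hat R_n(\theta^*+\Delta)+rz_S^T\Delta$ over $\mathbb R^S$, and put $\tilde\theta=\theta^*+\tilde\Delta$. Lemma 2 in dimension $s$, with $t_n=\log M$, gives w.h.p.
$$G(\tilde\Delta)_S=-rz_S,\qquad|\tilde\Delta-\Delta^0|_2\le C\delta_0,\qquad\text{where }\delta_0=\sqrt{(s+\log M)/n}.\tag{9}$$
Define $e=\mathbf X\tilde\Delta-\mathbf W$ and $e^0=\mathbf X\Delta^0-\mathbf W$.

Assumptions 1, 3 and 4 are in force in Lemmas 4–7. The first lemma separates the few large entries of $\mathbf Xh$ from the rest, a device used for instance in [11].

**Lemma 4.** *W.h.p., for every $h\in\mathbb R^M$ we can write $\mathbf Xh=y+y'+y''$ with*
$$\|y\|_6\le C|h|_2,\qquad\|y'\|_2\le C\sqrt{s/n}\,|h|_2,\qquad\|y''\|_2\le C\sqrt{\log M/n}\,|h_{S^c}|_1.$$

*Proof.* Put $L_S=s$, and $L_J=|J|\log M$ for $J\subset S^c$. Theorem 5 and a union bound give, w.h.p., for all these $J$ and all nonempty sets of rows $I$,
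$$\|\mathbf X_{I,J}\|_{\rm op}^2\le C\big(|I|\log(en/|I|)+L_J\big).$$
Let $u\in\mathbb R^J$ be a unit vector. Let $l$ be the largest integer in $[0,n]$ with $l\log(en/l)\le L_J$. The $l$ largest entries of $\mathbf Xu$ in absolute value have Euclidean norm at most $C\sqrt{L_J}$. For $i>l$, the $i$-th largest is at most $C\sqrt{\log(en/i)}$. So the remaining entries have $\|\cdot\|_6\le C$.

Apply this to $h_S$ to obtain $y'$. If $v=h_{S^c}\ne0$, cut $v$ into blocks of size $k=\lceil|v|_1^2/|v|_2^2\rceil$, in decreasing order of magnitude. The $l_2$ norms of the blocks sum to at most $|v|_2+|v|_1/\sqrt k\le2|v|_2$. Decomposing each block gives $|y''|_2\le C\sqrt{k\log M}\,|v|_2\le C\sqrt{\log M}\,|v|_1$. ∎

**Lemma 5.** *Let $\eta_n\to0$. W.h.p., $u^T(\hat\Psi(\Delta)-\Psi)h=o(1)$ for all $u,h\in\mathcal K_2$ and all $\Delta\in\Delta^0+\eta_n\mathcal K_2$.*

*Proof.* At $\Delta^0$ this is Theorem 4. The weights $d_i=\psi'(X_i^T\Delta-W_i)-\psi'(e^0_i)$ are bounded, and $\|d\|_2\le C\eta_n$ by Lemma 4. For $h\in\mathcal K_2$, Lemma 4 gives
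$$\frac1n\sum_i|d_i|(X_i^Th)^2\le2\|d\|_2\|y\|_4^2+C\|y'+y''\|_2^2=o(1).$$
The Cauchy–Schwarz inequality completes the proof. ∎

Let $H$ be the restriction of $\hat\Psi(\tilde\Delta)$ to $\mathbb R^S$. By Lemma 5, $H\succeq cI$ w.h.p., so $\tilde\Delta$ is unique. Put
$$\mu=H^{-1}z_S,\qquad w=\mathbf X\mu/\sqrt s.$$
For the quadratic loss, $\mu$ is the dual vector that certifies equality with the Lasso (see [1, 8]). The next proof uses rotation invariance and a leave-one-out argument, both in the spirit of [7].

**Lemma 6.** *There is a constant $C_0$ such that w.h.p.:*

*(a) $|\tilde\Delta-\Delta^0|_\infty\le C_0\sqrt{\log M/n}$ and $|G(\tilde\Delta)_{S^c}|_\infty<\sqrt{2\log M/n}$;*

*(b) $|\mu-z_S/m'|_\infty=o(1)$ and $|(\hat\Psi(\tilde\Delta)\mu)_{S^c}|_\infty=o(1)$;*

*(c) $\|w-\mathbf X\zeta/m'\|_2=o(1)$ and $|w|_\infty\le C\sqrt{\log n}$.*

*Proof.* The vector $((\hat\Psi(\Delta^0)-\Psi)\zeta)_S$ is an average of independent centred vectors, and its mean squared norm is $O(s/n)$. Decompose $\mathbf X(\tilde\Delta-\Delta^0)=y+y'$ by Lemma 4. Since $|\mathbf X\zeta|_\infty\le C\sqrt{\log n}$ w.h.p.,
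$$\big|\big((\hat\Psi(\tilde\Delta)-\hat\Psi(\Delta^0))\zeta\big)_S\big|_2\le C\big(\|\mathbf X\zeta\|_3\|y\|_6+|\mathbf X\zeta|_\infty\|y'\|_2\big)\le C\delta_0.$$
As $\Psi\zeta=m'\zeta$, we obtain
$$|H^{-1}\zeta-\zeta/m'|_2=O_{\mathbb P}(\delta_0).\tag{10}$$
This gives the first part of (c).

The laws of $\tilde\Delta-\Delta^0$ and $H^{-1}\zeta-\zeta/m'$ are invariant under the orthogonal maps of $\mathbb R^S$ that fix $\zeta$. Here we set both vectors to zero when they are not well defined. By concentration on the unit sphere of $\zeta^\perp$, any random vector $\xi$ with this invariance satisfies, w.h.p.,
$$|\xi|_\infty\le C|\xi|_2\min\big(1,\sqrt{\log M/s}\big).$$
Since $\delta_0\min(1,\sqrt{\log M/s})\le\sqrt{2\log M/n}$, the first parts of (a) and (b) follow from (9) and (10).

Condition on the noise and on the columns in $S$. For $j\notin S$, the variables $G_j(\tilde\Delta)$ and $(\hat\Psi(\tilde\Delta)\mu)_j$ are centred Gaussian. Their variances are at most $1/n$ and $Cs\|w\|_2^2/n$ respectively. A union bound gives the second parts of (a) and (b).

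It remains to bound $|w|_\infty$. Write $x_i=(X_i)_S$ and $L=s+\log n=o(n)$. W.h.p. $\max_i|x_i|_2^2\le CL$. Remove the $i$-th term from the criterion defining $\tilde\Delta$. Let $\Delta^{(i)}$ minimize the result over the ball in $\mathbb R^S$ of radius $\sqrt{\delta_0}$ about $\Delta^0$, and let $H_i$ be its Hessian at $\Delta^{(i)}$.

By Lemma 5, w.h.p. all these criteria have Hessians $\succeq cI$ on the ball. Their gradients at $\tilde\Delta$ have norm at most $C\sqrt L/n$, so $|\Delta^{(i)}-\tilde\Delta|_2\le C\sqrt L/n$. Hence
$$H-H_i=\frac1n\sum_kd_kx_kx_k^T,\qquad\text{with }|d_i|\le C\text{ and }\sum_{k\ne i}d_k^2\le CL/n.$$
The resolvent identity gives
$$w_i=x_i^TH_i^{-1}\zeta-\frac1n\sum_kd_k\,(x_i^TH_i^{-1}x_k)\,w_k.$$
We have $x_i^TH_i^{-1}x_i\le CL$ and $\sum_k(x_i^TH_i^{-1}x_k)^2\le CnL$. The last term is therefore at most $C(L/n)|w|_\infty$ in absolute value.

The matrix $H_i$ is independent of $x_i$. On $\{H_i\succeq cI\}$, the first term is thus conditionally Gaussian with bounded variance. It follows that w.h.p. $|w|_\infty\le C\sqrt{\log n}+o(1)|w|_\infty$. ∎

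**Assumption 5.** We have $a_s>b_s+C_0\sqrt{\log M/n}$.

Under this assumption, Lemma 6(a) shows that $\tilde\theta$ has the signs of $\theta^*$. It satisfies the optimality conditions of the Lasso, with strict inequality outside $S$. Since $H\succ0$, it is w.h.p. the unique Lasso estimator.

As (1) is not convex, the vector $\mu$ does not by itself certify that $\tilde\theta$ solves it. When $\rho>0$, the curvature of the constraint contributes at the same order as the linear term. Put
$$\kappa=-p'/m',\qquad\lambda_0=\lim\kappa\sigma/2.$$
Differentiating $B(m^2)=1/p$ gives $\lambda_0=\rho B'(\rho)/B(\rho)$ if $\rho>0$. If $\rho=0$, then $\lambda_0=0$.

**Lemma 7.** *Let Assumption 5 hold as well, and let $\lambda_0<1$ and $\eta_n\to0$. W.h.p., $\tilde\theta$ is the only feasible point $\theta$ of (1) with $|\theta|_1\le|\tilde\theta|_1$ and $|\theta-\tilde\theta|_2\le\eta_n$.*

*Proof.* For such a point, put
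$$h=\theta-\tilde\theta,\qquad v=h_{S^c},\qquad D=G(\tilde\Delta+h)-G(\tilde\Delta),\qquad u=D_S,$$
and let $E=|u|_1+|v|_1$. The condition on the $l_1$ norms gives
$$z_S^Th+|v|_1\le0.\tag{11}$$
In particular $|h|_1\le2\sqrt s\,|h|_2$.

*Step 1: the size of $h$.* By Lemma 5,
$$|u-\Psi h_S|_2=o(|h|_2),\qquad v^TD=p|v|_2^2+o(|h|_2^2).$$
Feasibility and (9) give $0\le z_ju_j\le2r$ on $S$. Thus $|u|_2^2\le2r|u|_1$ and $\zeta^Tu=|u|_1/\sqrt s$. As $\zeta^Tu\le|u|_2=o(1)$, we have $\sqrt s\,(\zeta^Tu)^2=o(E)$.

Feasibility and Lemma 6(a) give $v^TD\le(r+o(s^{-1/2}))|v|_1$. Finally, $|\Psi^{-1}u|_2^2\le|u|_2^2/p^2+C(\zeta^Tu)^2$ and $r\sqrt s=\sigma p$. Combining these facts yields
$$\sqrt s\,|h|_2^2\le\frac{2\sigma}{p}|u|_1+\sigma|v|_1+o(E),\qquad\sqrt s\,(\zeta^Th)^2=o(E).\tag{12}$$

*Step 2: testing against $\mu$.* Define
$$\chi_i(t)=\psi(e_i+t)-\psi(e_i)-\psi'(e_i)t,\qquad\Gamma=\frac1n\sum_iw_i\chi_i(X_i^Th).$$
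Then $\mu^Tu=\mu^T\hat\Psi(\tilde\Delta)h+\sqrt s\,\Gamma$. By Lemma 6(b),
$$|u|_1/m'=z_S^Th+\sqrt s\,\Gamma+o(E).\tag{13}$$

*Step 3: the remainder.* We have $|\chi_i'(t)|\le C\min(1,|t|)$ and $|\chi_i(t)-\psi''(e_i)t^2/2|\le C|t|^3$. Decompose $\mathbf Xh$ by Lemma 4. Then
$$\Big|\Gamma-\frac1{2n}\sum_iw_i\psi''(e_i)y_i^2\Big|\le C\|w\|_2\big(\|y''\|_2+\|y\|_6^3\big)+C|w|_\infty\|y'\|_2\big(\|y\|_2+\|y'\|_2\big).$$
By Lemma 6(c) and $s\log(M\vee n)=o(n)$, the right side is $o(|v|_1/\sqrt s+|h|_2^2)$.

Fix $K$ and let $[\cdot]_K$ denote truncation to $[-K,K]$. Put
$$\omega=[X^T\zeta]_K\,\psi''(X^T\Delta^0-W)/m',$$
with sample values $\omega_i$. By Lemma 6(c) and (9), the vector $(w_i\psi''(e_i)-\omega_i)_i$ has $\|\cdot\|_2$ at most $\varepsilon_K+o(1)$, where $\varepsilon_K\to0$ as $K\to\infty$. Since $\|y\|_4\le C|h|_2$, replacing $w_i\psi''(e_i)$ by $\omega_i$ costs at most $(C\varepsilon_K+o(1))|h|_2^2$. Since $\omega$ is bounded, replacing $y$ by $\mathbf Xh$ then costs $o(|h|_2^2)$.

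The variable $\omega$ depends on $X$ only through $X^T\zeta$, so Theorem 4 gives
$$\frac1n\sum_i\omega_i(X_i^Th)^2=|h|_2^2\,\mathbb E\omega+O((\zeta^Th)^2)+o(|h|_2^2).$$
As $K\to\infty$, $\mathbb E\omega$ tends to $\mathbb E[Z\psi''(-\sigma Z-W)]/m'=\kappa$, uniformly in $n$. Since $K$ is arbitrary, (12) yields
$$\sqrt s\,\Gamma=\tfrac\kappa2\sqrt s\,|h|_2^2+o(E).\tag{14}$$

*Step 4: conclusion.* From (11)–(14), with $\kappa_+=\max(\kappa,0)$,
$$0\ge z_S^Th+|v|_1\ge\Big(\frac1{m'}-\frac{\kappa_+\sigma}p\Big)|u|_1+\Big(1-\frac{\kappa_+\sigma}2\Big)|v|_1-o(E).$$
The first coefficient equals $1/m'$ if $\kappa\le0$. It equals $1/p$ if $\kappa>0$, because $m'=p+\sigma p'$. The second is bounded away from zero, because $\lambda_0<1$. Hence $E=0$, and $h=0$ by (12). ∎

## 5 The threshold for sign concentration

For $0\le\rho<2/\pi$ define
$$\Lambda(\rho)=\sup_{\rho<x<2/\pi}\ \frac{\rho}{x-\rho}\Big(1-\frac{B(\rho)}{B(x)}\Big).$$
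This is the largest ratio of the $l_1$ norm saved on $S$ to the $l_1$ norm spent on false variables. Letting $x$ tend to the two endpoints gives
$$\Lambda(\rho)\ge\frac{\rho}{2/\pi-\rho}\qquad\text{and, under Assumption 3,}\qquad\Lambda(\rho)\ge\lambda_0.\tag{15}$$

**Theorem 3.** *(i) Let Assumptions 1 and 3–5 hold with $\Lambda(\rho)<1$. W.h.p., problem (1) has a unique solution $\hat\theta$, which is also the unique Lasso estimator, and*
$$\mathrm{sign}(\hat\theta)=\mathrm{sign}(\theta^*),\qquad|\hat\theta-\theta^*+b_sz_S|_\infty\le C_0\sqrt{\log M/n}.$$

*(ii) Let Assumptions 1 and 2 hold with $\rho<2/\pi$ and $\Lambda(\rho)>1$. There are constants $A_0,c>0$ such that, if $a_s\ge A_0r$, then w.h.p. every $\hat\theta\in\hat\Theta$ has at least $cs$ coordinates outside $S$ exceeding $cr$ in absolute value.*

Since $\Lambda(0)=0$, part (i) covers $r=\sqrt{2\log M/n}$ for all $s=o(n/\log M)$, and no thresholding is needed. Under the conditions of (i), the global solution of the nonconvex problem (1) is obtained by solving a convex one.

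*Proof.* For $k\ge s$ and $x=kr^2$ bounded away from $2/\pi$, (8) gives
$$r|\theta^{(k)}|_1-r|\theta^{(s)}|_1\ge B(x)\Big[x-\rho-\rho\Big(1-\frac{B(\rho)}{B(x)}\Big)\Big]+o(1),\tag{16}$$
with equality if $b_k\le a_s$.

(i) The vector $\tilde\theta$ is feasible. By (15) and Lemmas 6 and 7, it suffices to show that w.h.p. $|\hat\theta-\tilde\theta|_2=o(1)$ for all $\hat\theta\in\hat\Theta$.

Suppose that $\rho>0$. By (15), $\rho<1/\pi$, so Assumption 2 holds and Corollary 1 applies. For the integer $k$ attached to $\hat\theta$, the left side of (16) is at most $o(1)$ by (3). For $x>\rho$, the right side is at least $(1-\Lambda(\rho))(x-\rho)B(x)+o(1)$. Hence $x\to\rho$, and $|\hat\theta-\theta^{(s)}|_2=o(1)$. Since $\theta^{(s)}=\theta^*+\Delta^0$, the claim follows from (9).

Suppose that $\rho=0$. Put $h=\hat\theta-\tilde\theta$ and $\eta_n=(r\sqrt s)^{1/2}$. As in (11), $|h|_1\le2\sqrt s\,|h|_2$. Convexity of $\hat R_n$, Lemma 5 and feasibility give
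$$c|h|_2\min(|h|_2,\eta_n)\le h^T\big(G(\tilde\Delta+h)-G(\tilde\Delta)\big)\le2r|h|_1\le4\eta_n^2|h|_2.$$
Thus $|h|_2\le\eta_n$ for large $n$.

(ii) Choose $x_1>\rho$ at which the bracket in (16) is negative, and take $A_0>\max(B(x_1),B(\rho))$. The case of equality in (16) gives $rV\le r|\theta^{(s)}|_1-c$. The bracket is continuous and vanishes at $\rho$. By (3) and (16), the integer attached to any $\hat\theta$ therefore satisfies $kr^2\ge\rho+c'$. Corollary 1 and the bound $b_k\ge cr$ give the result. ∎

For $\rho>0$, the localization in (i) used no smoothness. So for the Huber loss, under Assumptions 1 and 2 with $a_s>b_s$ and $\Lambda(\rho)<1$, the Dantzig and Lasso estimators agree up to $o(1)$ in $l_2$ norm. We have not proved exact equality for that loss, and we do not treat the critical cases $\Lambda(\rho)=1$ and $\rho=1/\pi$.

Unlike the breakdown threshold, the threshold for sign concentration depends on the noise. We give two examples.

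*Gaussian noise.* Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function, and let $W\sim N(0,\nu)$. Then
$$p(\sigma)=\sqrt{\frac{2/\pi}{1+\nu+\sigma^2}},\qquad B(x)=\sqrt{\frac{1+\nu}{2/\pi-x}},\qquad\Lambda(\rho)=\frac\rho{2/\pi-\rho}.$$
Under Assumption 4 and for strong signals, the estimator passes directly at $\rho=1/\pi$ from exact equality with the Lasso to the breakdown of Theorem 2(ii).

*Very heavy tails.* Suppose that $t\,\mathbb P(|W|\ge t)\to\infty$ as $t\to\infty$. The integrand in
$$\sqrt{2/\pi}-m(\sigma)=\mathbb E\big[|Z|-Z\psi(\sigma Z-W)\big]$$
is nonnegative. It is at least $|Z|$ when $ZW>0$, $|Z|\le1$ and $|W|\ge\sigma$. The expectation is thus at least $c\,\mathbb P(|W|\ge\sigma)$, so $(2/\pi-x)B(x)\to\infty$ as $x\to2/\pi$. Now $\Lambda(\rho)>1$ holds exactly when $(2\rho-x)B(x)>\rho B(\rho)$ for some $x>\rho$. This is true at $\rho=1/\pi$, and by continuity on an interval to its left. On that interval the error stays bounded, but for strong signals every solution contains a number of false variables proportional to $s$.

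## 6 Appendix

We use two known results. The first is the bound of Dirksen [6] and Bednorz for quadratic empirical processes, as stated in [11, Theorem 1.12], applied to the functions $\xi_u\pm\xi'_v$. Its complexity term is controlled by the majorizing measure theorem and by the bound $CK\sqrt{s\log(eM/s)}$ on the Gaussian width of $\mathcal K_K$ [13].

**Theorem 4** (Product processes). *Let $(\xi_u)$ and $(\xi'_u)$, $u\in\mathcal K_K$, be families of functions of $(X,W)$. Suppose that their sub-Gaussian norms are at most $K'$, and that those of $\xi_u-\xi_v$ and $\xi'_u-\xi'_v$ are at most $K'|u-v|_2$. Let $t\ge1$ and $\delta=\sqrt{(s\log(eM/s)+t)/n}\le1$. With probability at least $1-4e^{-ct}$,*
$$\sup_{u,v\in\mathcal K_K}\Big|\frac1n\sum_{i=1}^n(\xi_u\xi'_v)(X_i,W_i)-\mathbb E\,\xi_u\xi_v'\Big|\le C(K,K')\,\delta.$$

**Theorem 5** (Gaussian matrices [5]). *For $t>0$, the operator norm of a $k\times l$ matrix with independent standard normal entries exceeds $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$.*
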